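# Near-Minimax Evaluation Cost of Convex CVaR Training with a Learned Task Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive task sampling aims to make robust training affordable by learning which tasks are hard instead of evaluating them all. We determine how much it can save when the cost of learning the predictor is counted. The objective is the mean loss on the hardest fraction $q\le 1/10$ of tasks (CVaR). Losses are bounded, convex and Lipschitz, and are evaluated exactly. Suppose that the hard tasks of each model, apart from a fraction $\kappa$ of them, lie in some set of probability at most $4q$ from a known class of VC dimension $d\ge2$. Over such problems, the minimax number of evaluations needed for excess CVaR $\varepsilon$ is

$$\frac1{\varepsilon^2}+\frac{\min\{1,\ \kappa+\varepsilon\sqrt d\}}{q\,\varepsilon^2},$$

up to a factor $O(\sqrt{\log(1/q)})$. For $\kappa=0$, the leading term as $\varepsilon\to0$ is therefore that of average-loss training. A class allows this for every task distribution if and only if its VC dimension is finite. The algorithm needs no stability of task rankings, and it uses the class only through an exact fitting oracle. A variant finds nearly stationary points of the true CVaR for weakly convex losses, provided the hardest fraction $2q$ is predictable.

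## 1 Introduction

A model trained across many tasks is often judged by its failures. A standard target is the conditional value-at-risk $\mathrm{CVaR}_\alpha$, the mean loss on the hardest fraction $q=1-\alpha$ of tasks [1]. This target is costly because hard tasks must be found before they can be trained on. For convex Lipschitz losses, accuracy $\varepsilon$ in the average loss takes order $1/\varepsilon^2$ evaluations. With blind sampling, the same accuracy in CVaR takes order $1/(q\varepsilon^2)$, and this rate is optimal [2].

Model Predictive Task Sampling (MPTS), introduced by Wang et al. [3], tries to avoid the factor $1/q$. Task identifiers are cheap to draw, so MPTS fits a small model to past losses and evaluates only the candidates that it predicts to be hard. Its analysis rests on the approximate stability of task rankings under small updates. It treats the method as a biased surrogate, whose solution differs from the CVaR optimum unless prediction is perfect. Later work bounds the one-step prediction error [4].

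These analyses leave the motivating question open. Can a predictor learned during training reach the true CVaR optimum at about the cost of ordinary training?

### 1.1 What a learned predictor can save

For convex losses, we show that the cost has three parts, until it saturates at the blind rate $1/(q\varepsilon^2)$.

| Source of cost | Evaluations |
|---|---|
| Training on hard tasks once they are located | $1/\varepsilon^2$ |
| Hard tasks that the predictor class cannot describe | $\kappa/(q\varepsilon^2)$ |
| Learning the predictor | $\sqrt d/(q\varepsilon)$ |

We prove a lower bound for each part and give one algorithm that attains all three. It loses a factor $\sqrt{\ln(1/q)}$ in the last part only.

The hard region may move during training, and the number of model parameters plays no role. The lower bound already holds for estimating the CVaR of one fixed model. In the minimax sense, training a robust model thus costs about as much as measuring the robustness of a given one. Appendix A discusses related work and the origins of the techniques.

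### 1.2 Tail risk, predictors and evaluation cost

Let $P$ be a known distribution on a task space $\mathcal T$, and write $P[g]=\int g\,dP$. The loss of a model $\theta\in\Theta$ on a task $\tau$ is $\ell(\theta,\tau)\in[0,1]$. Throughout, $0<q\le1/10$, and $c,C$ denote positive absolute constants. All functions and suprema below are assumed measurable.

**Definition 1 (Tails and CVaR).** A *weight* is a function $w:\mathcal T\to[0,1]$. An *$m$-tail* of $\theta$ is a weight that maximizes $P[w\,\ell(\theta,\cdot)]$ subject to $P[w]=m$. The CVaR of $\theta$ is $F(\theta)=P[w\,\ell(\theta,\cdot)]/q$, where $w$ is a $q$-tail.

A tail is the indicator of the hardest tasks, possibly fractional on ties. The Rockafellar–Uryasev formula [1] gives

$$F(\theta)=\min_{\zeta\in[0,1]}R(\theta,\zeta),\qquad R(\theta,\zeta)=\zeta+\frac1qP\big[(\ell(\theta,\cdot)-\zeta)_+\big].$$

We write $F^*=\inf_\Theta F$.

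**Definition 2 (Predictor class).** A *predictor class* is a nonempty family $\mathcal A$ of task sets, each of probability at most $4q$. A weight $w$ is *$\kappa$-covered* if $P[w\mathbf 1_{\mathcal T\setminus A}]\le\kappa q$ for some $A\in\mathcal A$.

**Assumption 1 (Convex losses).** $\Theta$ is a closed convex subset of a Euclidean space, with diameter at most $1$. Each $\ell(\cdot,\tau)$ is convex and $1$-Lipschitz.

**Assumption 2 (Predictable tails).** $\mathcal A$ is a predictor class of VC dimension at most $d$. Every $\theta\in\Theta$ has a $\kappa$-covered $q$-tail, where $\kappa\in[0,1]$.

The covering set is unknown and may depend on $\theta$ in any way. The predictor need not reproduce loss values. For example, suppose that losses have no ties and that each model's difficulty ranking can be reproduced by a fixed ReLU architecture with $W$ weights and $L$ layers. Its superlevel sets then give $\kappa=0$ and $d=O(WL\log W)$ [5].

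An *evaluation* at $(\theta,\tau)$ returns $\ell(\theta,\tau)$ and a subgradient $\nabla\ell(\theta,\tau)$ of norm at most $1$. The *cost* of an algorithm is its expected number of evaluations. The algorithm knows $\mathcal A$, $d$ and $\kappa$. Drawing identifiers and computing with them are free.

## 2 Results

We first describe the sampler, then give its cost and the corresponding lower bound. Put

$$H=d\ln(1/q),\qquad B(\varepsilon)=\frac1{\varepsilon^2}\left(1+\frac{\min\{1,\kappa+\varepsilon\sqrt H\}}q\right).$$

### 2.1 A workflow that selects, audits and refits

For a finite multiset $S$ of weighted identifiers, the fitting oracle returns

$$\operatorname{Opt}(S)=\max_{A\in\mathcal A}\sum_{(\tau,b)\in S}b\,\mathbf 1_A(\tau).$$

A candidate is scored by how much the optimal fit rises when it is added as a hard example. The fit also includes *phantom* examples, which are random identifiers treated as hard and never evaluated. A small random share of the rejected candidates is evaluated anyway. We call these evaluations *audits*.

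**Algorithm 1 (Audited predictive sampling).** The inputs are a number of candidates $M$, a step size $\eta>0$ and a start $x_1=(\theta_1,\zeta_1)\in\Theta\times\mathbb R$. Set

$$T=qM,\quad V=1+\frac\kappa q+\frac H{q^2T},\quad \lambda=4q^2V,\quad \sigma=\frac\eta q,\quad r=\lceil256\ln(2/q)\rceil .$$

We require $\lambda\le1$. Start with $S_0=\emptyset$ and repeat the following for $t=1,\dots,M$.

1. **Score.** Draw $\tau_t\sim P$. Independently draw phantom multisets $E_1,\dots,E_r$. Each contains $\mathrm{Binomial}(M-t,\lambda)$ independent identifiers from $P$, all of weight $1$. Let
$$\hat v=\frac1r\sum_{j=1}^r\Big[\operatorname{Opt}\big(S_{t-1}\cup E_j\cup\{(\tau_t,1)\}\big)-\operatorname{Opt}(S_{t-1}\cup E_j)\Big].$$
2. **Decide.** *Select* $\tau_t$ with probability $\min\{1,8\hat v\}$. If it is not selected, *audit* it with probability $q$. Otherwise skip it.
3. **Evaluate.** If the task is skipped, set $\omega_t=b_t=0$. Otherwise evaluate it, put $f=\ell(\theta_t,\tau_t)-\zeta_t$, and set
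$$(\omega_t,b_t)=\begin{cases}\big(\mathbf 1\{f>0\},\ 0\big)&\text{if selected},\\ \big(\mathbf 1\{f>\sigma\}/q,\ \min\{1,f_+/\sigma\}\big)&\text{if audited}.\end{cases}$$
4. **Update.** Set $S_t=S_{t-1}\cup\{(\tau_t,b_t)\}$. With $\Pi_\Theta$ the Euclidean projection, set
$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta\,\omega_t\nabla\ell(\theta_t,\tau_t)\big),\qquad \zeta_{t+1}=\zeta_t-\eta(q-\omega_t).$$

Return the average $\bar x=(\bar\theta,\bar\zeta)$ of the points $x_t=(\theta_t,\zeta_t)$, $t\le M$.

Each candidate requires $O(\log(1/q))$ calls to the fitting oracle.

### 2.2 Learned prediction reaches the true CVaR optimum

**Theorem 1 (Upper bound).** Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1]$. With the parameters of Section 4.3, Algorithm 1 costs at most $C\,B(\varepsilon)$ and satisfies

$$\mathbb E F(\bar\theta)-F^*\le\varepsilon .$$

If the covering condition holds only for models with $F(\theta)\le F^*+\Delta$, for some $\Delta>0$, then the same algorithm obeys the same cost bound and satisfies $\mathbb E\min\{F(\bar\theta)-F^*,\Delta\}\le\varepsilon$.

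In particular, the cost is $O(1/\varepsilon^2)$ whenever $\kappa\le q$ and $\varepsilon\sqrt H\le q$. The second statement shows that the class only has to describe the failures of good models. The tails of other models met during training may be arbitrary.

### 2.3 Each of the three costs is necessary

**Theorem 2 (Lower bound).** Let $d\ge2$, $\kappa\in[0,1]$ and $0<\varepsilon\le1/7$. Let $P$ be uniform on $[0,1]$ and let $\Theta=[-\frac12,\frac12]$. Let $\mathcal A$ consist of the unions of at most $\lfloor d/2\rfloor$ intervals with total length at most $4q$. Suppose a randomized algorithm has expected excess CVaR at most $\varepsilon$ on every loss satisfying Assumptions 1 and 2. Then on some such loss its cost is at least

$$\frac c{\varepsilon^2}\left(1+\frac{\min\{1,\kappa+\varepsilon\sqrt d\}}q\right).$$

The same bound holds for estimating the single number $F(\frac12)$ with mean absolute error $\varepsilon/2$.

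The algorithm in this theorem may query any tasks it likes. The next result identifies the classes that remove the factor $1/q$ for all task distributions.

**Corollary 1 (Dichotomy).** Fix a family $\mathcal C$ of task sets. Consider the losses that satisfy Assumption 1 and for which every model has a $q$-tail that is $0$-covered by $\{A\in\mathcal C:P(A)\le4q\}$. Let $N_{\mathcal C}(q,\varepsilon)$ be the supremum, over $P$ and $\Theta$, of the minimax cost of expected excess CVaR $\varepsilon$.

- If $\mathcal C$ has finite VC dimension, then $\limsup_{\varepsilon\to0}\varepsilon^2N_{\mathcal C}(q,\varepsilon)\le C$.
- Otherwise, $\varepsilon^2N_{\mathcal C}(q,\varepsilon)\ge c/q$ for all $\varepsilon\le1/14$.

### 2.4 The saving extends to smooth task families and weakly convex losses

The analysis of MPTS assumes Lipschitz dependence on the identifier and anti-concentration of loss differences [3, Assumptions 1 and 4]. When these hold at every model, they supply a predictor class.

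**Corollary 2 (Smooth task families).** Let $\mathcal T\subset\mathbb R^n$ be bounded and let each $\ell(\theta,\cdot)$ be $\beta$-Lipschitz. Suppose that, for independent $\tau,\tau'\sim P$,

$$\Pr\big(|\ell(\theta,\tau)-\ell(\theta,\tau')|\le h\big)\le\rho h\qquad\text{for all }\theta\in\Theta,\ h>0 .$$

Partition $\mathcal T$ into $d$ cells of diameter at most $q^2/(\rho\beta)$. Under Assumption 1, expected excess CVaR $\varepsilon$ costs at most

$$C\left(\frac1{\varepsilon^2}+\frac{\sqrt{d\ln(1/q)}}{q\varepsilon}\right).$$

Here $d$ may be exponential in $n$, but it does not depend on $\varepsilon$.

For nonconvex losses we use the standard stationarity measure $\|\theta-\operatorname{prox}(\theta)\|$ [6], where

$$\operatorname{prox}(\theta)=\arg\min_{\theta'\in\Theta}\big\{F(\theta')+2\|\theta'-\theta\|^2\big\}.$$

**Theorem 3 (Weakly convex losses).** Let $\Theta$ be closed and convex, possibly unbounded. Let each $\ell(\cdot,\tau)$ be $1$-Lipschitz, with $\ell(\cdot,\tau)+\frac12\|\cdot\|^2$ convex. Let Assumption 2 hold with $2q$-tails in place of $q$-tails. For $\varepsilon\in(0,1]$, repeated runs of Algorithm 1 return $\hat\theta$ with

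$$\mathbb E\|\hat\theta-\operatorname{prox}(\hat\theta)\|^2\le\varepsilon^2$$

at cost at most $C\,B(\varepsilon)/\varepsilon^2$.

For $\kappa=0$ this cost is $O(\varepsilon^{-4}+\sqrt H/(q\varepsilon^3))$. We do not claim that it is optimal.

## 3 Discussion

The results support the premise of predictive task sampling: a predictor of finite capacity can remove the tail level from the leading cost without changing the objective. Neither perfect prediction nor stable rankings are needed. Audits let the learner train on large losses that the predictor misses, and the predictor may select a constant factor more tasks than the tail contains.

The guarantees concern Algorithm 1 and do not transfer automatically to the variational implementation in [3]. Exact fitting can be computationally hard, and noisy loss values are not covered. The lower bound is minimax over predictor classes, so particular classes may be easier. It remains open whether the factor $\sqrt{\ln(1/q)}$ can be removed.

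## 4 Methods

The analysis divides the excess loss of a task between the audits and the predictor. Define

$$f_t(\tau)=\ell(\theta_t,\tau)-\zeta_t,\qquad a_t(\tau)=\min\{1,f_t(\tau)_+/\sigma\},$$

so that

$$(f_t)_+=(f_t-\sigma)_++\sigma a_t.\tag{1}$$

Let $u_t(\tau)$ be the probability of selection at step $t$, given the past and $\tau_t=\tau$. Let $U=\mathbb E\sum_tP[u_t]$. The cost of a run is at most $U+T$.

In Sections 4.1–4.3, Assumption 1 holds and $\mathcal A$ is a predictor class of VC dimension at most $d$. Proofs are in Appendices B–D.

### 4.1 Thresholded Audits Pay for Their Own Variance

An audit has importance weight $1/q$, which would normally bring back the factor $1/q$ through the variance. Its variance penalty equals $\sigma$ per unit of task probability. Training on an audit only when its excess loss exceeds $\sigma$ therefore leaves a net gain of $(f_t-\sigma)_+$.

**Lemma 1 (Learner inequality).** For every fixed $y\in\Theta\times\mathbb R$,

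$$\mathbb E\sum_t\Big(q\zeta_t+P\big[(f_t-\sigma)_++\sigma a_tu_t\big]\Big)\le TR(y)+\frac{\|y-x_1\|^2}{2\eta}+\eta U+\frac{\eta qT}2 .$$

Compared with (1), a prediction error now loses at most $\sigma$, however hard the missed task is.

### 4.2 Phantom Examples Control Misses and Selections Together

**Lemma 2 (Predictor inequality).**

$$\mathbb E\sup_{A\in\mathcal A}\sum_tP\big[a_t(\mathbf 1_A-u_t)\big]+2qVU\le252\,qVT .$$

The proof uses only that $a_t$ takes values in $[0,1]$ and is determined by the past. The supremum is inside the expectation, so $A$ can be chosen after the run to cover the tail of the output.

### 4.3 Overall Guarantee and Choice of Parameters

For a weight $w$, define

$$R_w(\theta,\zeta)=\zeta+\frac1qP\big[w(\ell(\theta,\cdot)-\zeta)\big],\qquad G(x)=\sup\{R_w(x):w\text{ is }\kappa\text{-covered}\}.$$

Note that $R=\max_wR_w$, with the maximum over all weights.

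**Proposition 1 (Error and cost).** For every fixed $y\in\Theta\times\mathbb R$,

$$\mathbb E\,G(\bar x)+\eta V\frac UT\le R(y)+\frac{\|y-x_1\|^2}{2\eta T}+253\,\eta V .$$

Given $\delta\in(0,1]$, choose the parameters as follows. If $H\delta^2>1$, first replace $(\mathcal A,d,\kappa)$ by $(\{\emptyset\},0,2)$. This switches prediction off and makes every weight with $P[w]\le2q$ covered. Then take

$$M=\left\lceil\frac2q\left(\frac{1+\kappa/q}{\delta^2}+\frac{\sqrt H}{q\delta}\right)\right\rceil .\tag{2}$$

**Lemma 3 (Budget).** This choice gives $\lambda\le1$, $\ \delta^2/9\le V/T\le\delta^2$, and $T\le C\,B(\delta)$, where $B$ uses the original $d$ and $\kappa$.

For Theorem 1 we take $\delta=\varepsilon/254$, $\eta=1/\sqrt{VT}$, $\zeta_1=0$ and any $\theta_1\in\Theta$.

### 4.4 Hidden Signs Give the Lower Bounds

Take $kJ$ disjoint cells of probability $a$, arranged in $k$ groups of $J$, with $ka\le q$. Independently in each group, mark one uniformly random cell and give it a fair random sign. Let $s(\tau)$ be that sign on marked cells and $0$ elsewhere. Set

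$$\ell(\theta,\tau)=\tfrac12s(\tau)^2+s(\tau)\theta,\qquad\theta\in[-\tfrac12,\tfrac12].\tag{3}$$

This loss satisfies Assumption 1.

**Lemma 4 (Hidden signs).** Suppose $a\sqrt k\ge7q\varepsilon$. Averaged over (3), any algorithm with cost at most $kJ/48$ has expected excess CVaR greater than $\varepsilon$.

# Supplementary Information

## A Research Background

**Complexity of CVaR optimization.** Levy et al. [2] establish the rate $1/(q\varepsilon^2)$, up to logarithms, for independent sampling. For a finite pool of $n$ tasks, Curi et al. [7] learn a sampling weight for each task, and Carmon and Hausler [8] obtain $\tilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations. These pool bounds grow with $n$. Theorem 1 applies to arbitrary task distributions and depends on the capacity of the predictor.

**Importance sampling.** Adaptive and structured changes of measure reduce the variance of CVaR estimates [9, 10]. Pieraccini and Vanzan [11] adapt importance sampling to the risk region during optimization. We are not aware of an earlier minimax bound that includes the cost of learning this region from a general VC class.

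**Origins of the techniques.** Phantom examples are an instance of random playout [12]. Haghtalab et al. [13] use self-generated examples to obtain oracle-efficient regret of square-root order. Our phantoms are sparse and all positive, which gives the one-sided bound of Lemma 2. The idea that a constant factor of extra choices can remove square-root regret appears in [14].

Checking predicted negatives at random goes back to apple tasting [15]. Absorbing exploration variance into slack in the loss is related to [16]. Lemma 4 uses Bakhvalov's random-sign method from numerical integration (see [17]), and Theorem 3 uses a proximal outer loop as in [18].

**Two standard facts.** Let $\mathcal A$ have VC dimension at most $d$.

- It induces at most $\sum_{i\le d}\binom ni$ patterns on any $n$ points [19].
- For $\nu\in(0,1]$, it has a subfamily of at most $e(d+1)(2e/\nu)^d$ sets such that every $A\in\mathcal A$ satisfies $P(A\triangle A')\le\nu$ for some member $A'$ [20].

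## B Analysis of the Sampler

### B.1 Proof of Lemma 1

Step $t$ is a projected subgradient step on the convex function

$$L_t(\theta,\zeta)=q\zeta+\omega_t\big(\ell(\theta,\tau_t)-\zeta\big).$$

The subgradient has squared norm at most $\omega_t^2+(q-\omega_t)^2\le2\omega_t^2+q^2$. Expanding $\|x_{t+1}-y\|^2$ and summing gives

$$\sum_t\big(L_t(x_t)-\eta\omega_t^2\big)\le\sum_tL_t(y)+\frac{\|y-x_1\|^2}{2\eta}+\frac{\eta qT}2 .\tag{4}$$

Condition on the past and on $\tau_t$, and omit the argument $\tau_t$. The mean of $\omega_t$ is

$$u_t\mathbf 1\{f_t>0\}+(1-u_t)\mathbf 1\{f_t>\sigma\}\in[0,1].$$

Hence $\mathbb EL_t(y)\le qR(y)$.

Since $\sigma=\eta/q$, the conditional mean of $\omega_tf_t-\eta\omega_t^2$ is

$$u_t\mathbf 1\{f_t>0\}(f_t-\eta)+(1-u_t)(f_t-\sigma)_+ .$$

By (1), this is at least $(f_t-\sigma)_++\sigma a_tu_t-\eta u_t$. Taking expectations in (4) proves the lemma. ∎

### B.2 Proof of Lemma 2

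**① A potential for the fit.** Let $\Phi_t(S)=\mathbb E\operatorname{Opt}(S\cup E)$, where $E$ contains $\mathrm{Binomial}(M-t,\lambda)$ phantoms. Put $D=\Phi_0(\emptyset)$ and

$$v_t(\tau)=\Phi_t\big(S_{t-1}\cup\{(\tau,1)\}\big)-\Phi_t(S_{t-1})\in[0,1].$$

Separating one Bernoulli trial from the binomial gives

$$\Phi_{t-1}(S_{t-1})=\Phi_t(S_{t-1})+\lambda P[v_t].$$

The function $\operatorname{Opt}$ is convex in the weight of each example, and $b_t\in[0,1]$. Therefore

$$\Phi_t(S_t)\le\Phi_t(S_{t-1})+b_tv_t(\tau_t).$$

Given the past and $\tau_t$, the mean of $b_t$ is $q(1-u_t)a_t$. Since $\Phi_M=\operatorname{Opt}$, telescoping yields

$$\mathbb E\operatorname{Opt}(S_M)+\lambda\,\mathbb E\sum_tP[v_t]\le D+q\,\mathbb E\sum_tP\big[(1-u_t)a_tv_t\big].\tag{5}$$

**② From audited misses to all misses.** Let $\mathcal A_0\subset\mathcal A$ be the subfamily from Appendix A with $\nu=q^2$. Since $q\le1/10$, we have $\ln|\mathcal A_0|\le4H$. This includes $d=0$, when $\mathcal A$ has a single member.

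Fix $A\in\mathcal A_0$. Let $X_t=b_t\mathbf 1_A(\tau_t)\in[0,1]$, whose mean given the past is $m_t=qP[(1-u_t)a_t\mathbf 1_A]$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives

$$\mathbb E\exp\sum_t(m_t/2-X_t)\le1 .$$

Sum over $\mathcal A_0$, apply Jensen's inequality, and use $\sum_tX_t\le\operatorname{Opt}(S_M)$. The result is

$$\frac q2\,\mathbb E\max_{A\in\mathcal A_0}\sum_tP\big[(1-u_t)a_t\mathbf 1_A\big]\le\mathbb E\operatorname{Opt}(S_M)+4H .$$

Combining this with (5) and multiplying by $4/q$ gives

$$\mathbb E\max_{A\in\mathcal A_0}\sum_tP\big[a_t(1-u_t)(2\cdot\mathbf 1_A-4v_t)\big]+\frac{4\lambda}q\,\mathbb E\sum_tP[v_t]\le\frac{4(D+4H)}q .\tag{6}$$

**③ Oversampling removes the factor two.** Fix the past and $\tau_t$, and write $u=u_t(\tau_t)$ and $v=v_t(\tau_t)$. We claim that

$$u\le8v,\qquad(1-u)(4v-u)\le q^2 .\tag{7}$$

The score $\hat v$ averages $r$ independent $[0,1]$ variables of mean $v$, and $u=\mathbb E\min\{1,8\hat v\}$. This proves the first inequality.

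For the second, suppose first that $v\le3/16$. Using $\min\{1,z\}\ge z-z^2/4$ and $r\ge16$, we get

$$u\ge8v-16(v^2+v/r)\ge4v .$$

If instead $v>3/16$, Hoeffding's inequality gives

$$1-u\le\Pr(\hat v<1/8)\le e^{-r/128}\le q^2/4,$$

and $4v-u\le4$. This proves (7).

Checking the two values of $\mathbf 1_A$, we now obtain

$$(1-u)(2\cdot\mathbf 1_A-4v)\ge(1-u)(2\cdot\mathbf 1_A-u)-q^2\ge\mathbf 1_A-u-q^2 .$$

Insert this and $v_t\ge u_t/8$ into (6). Passing from $\mathcal A_0$ to $\mathcal A$ costs at most a further $Mq^2=qT$. Thus

$$\mathbb E\sup_{A\in\mathcal A}\sum_tP\big[a_t(\mathbf 1_A-u_t)\big]+\frac\lambda{2q}U\le\frac{4(D+4H)}q+2qT .\tag{8}$$

**④ Few phantoms can be fitted.** Represent the phantom multiset defining $D$ by $M$ independent slots, each occupied with probability $\lambda$. Let $N(A)$ count its points in $A$, and let $N'(A)$ be the count for an independent copy. Since $\mathbb EN'(A)\le4\lambda T$, Jensen's inequality gives

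$$D\le8\lambda T+\mathbb E\max_A\big(N(A)-2N'(A)\big).$$

Swap corresponding slots of the two copies independently with probability $1/2$. This preserves their joint law. Condition on the contents before swapping, and let $n$ be the total number of occupied slots.

For a fixed $A$, each pair of slots contributes $0$, or $-1$, or a fair choice between $1$ and $-2$. Because $(e^{1/3}+e^{-2/3})/2<1$, the conditional mean of $\exp\big((N(A)-2N'(A))/3\big)$ is at most $1$.

The number of patterns on the occupied slots is at most

$$\sum_{i\le d}\binom ni\le q^{-d}(1+q)^n\le e^{H+qn}.$$

The conditional mean of the maximum is therefore at most $3(H+qn)$. Since $\mathbb E[qn]=2\lambda T$, we conclude that $D\le14\lambda T+3H$.

Substitute this bound and $\lambda=4q^2V$ into (8). The coefficient of $U$ is $2qV$, and the right side is at most

$$224\,qVT+28H/q+2qT\le252\,qVT.\qquad∎$$

### B.3 Proof of Proposition 1

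Let $w$ be $\kappa$-covered by $A$. By (1), pointwise,

$$wf_t\le(f_t-\sigma)_++\sigma a_tu_t+\sigma a_t(\mathbf 1_A-u_t)+\sigma w\mathbf 1_{\mathcal T\setminus A}.$$

Convexity gives $TR_w(\bar x)\le\sum_t(q\zeta_t+P[wf_t])$. Taking the supremum over $w$, we have on every run

$$TG(\bar x)\le\sum_t\Big(q\zeta_t+P\big[(f_t-\sigma)_++\sigma a_tu_t\big]\Big)+\sigma\sup_A\sum_tP\big[a_t(\mathbf 1_A-u_t)\big]+\sigma\kappa T .$$

Take expectations and apply Lemmas 1 and 2, with $\sigma q=\eta$:

$$T\,\mathbb EG(\bar x)+\eta(2V-1)U\le TR(y)+\frac{\|y-x_1\|^2}{2\eta}+\eta T\Big(252V+\frac q2+\frac\kappa q\Big).$$

Finally, $2V-1\ge V$ and $q/2+\kappa/q\le V$. ∎

### B.4 Proof of Lemma 3

Equation (2) gives $V/T\le\delta^2/2+\delta^2/4\le\delta^2$.

Since $\sqrt H/q\le\sqrt{VT}$, it also gives $T\le3V/\delta^2+2\sqrt{VT}/\delta$. Thus $z=\delta\sqrt{T/V}$ satisfies $z^2\le3+2z$, so $z\le3$.

If the class was not replaced, then $\kappa\le1$ and $H/T\le q\delta\sqrt H/2\le q/2$. If it was replaced, then $\kappa=2$ and $H=0$. In both cases $q^2V\le q^2+2q\le1/4$, so $\lambda\le1$.

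In the first case $\kappa+\delta\sqrt H\le2\min\{1,\kappa+\delta\sqrt H\}$. In the second, the minimum in $B(\delta)$ equals $1$. Either way, (2) gives $T\le C\,B(\delta)$. ∎

### B.5 Proof of Theorem 1

It suffices to prove the second statement, since $\Delta=1$ gives the first.

Let $G_0(\theta)$ be the supremum of $P[w\,\ell(\theta,\cdot)]/q$ over $\kappa$-covered weights with $P[w]=q$. Then $G_0$ is convex and $G(\theta,\zeta)\ge G_0(\theta)$. Moreover $G_0=F$ on $\{F\le F^*+\Delta\}$.

Let $\theta^*$ minimize $F$. If $F(\theta)>F^*+\Delta$, the segment from $\theta^*$ to $\theta$ contains a point where $G_0=F=F^*+\Delta$. Since $G_0(\theta^*)=F^*$, convexity gives $G_0(\theta)\ge F^*+\Delta$. Hence, for all $\theta$ and $\zeta$,

$$G(\theta,\zeta)\ge F^*+\min\{F(\theta)-F^*,\Delta\}.$$

Apply Proposition 1 to $y=(\theta^*,\zeta^*)$, where $\zeta^*\in[0,1]$ and $R(y)=F^*$. We have $\|y-x_1\|^2\le2$ and $1/(\eta T)=\eta V=\sqrt{V/T}$. Therefore

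$$\mathbb E\min\{F(\bar\theta)-F^*,\Delta\}+\sqrt{\frac VT}\,\frac UT\le254\sqrt{\frac VT}\le\varepsilon .$$

Both terms on the left are nonnegative. This proves the error bound and shows that $U\le254T$. The cost is at most $255T\le C\,B(\varepsilon)$. ∎

### B.6 Proof of Corollary 2

Let $\mathcal A$ consist of the unions of cells that have probability at most $4q$. Its VC dimension is at most $d$.

Fix $\theta$. By the anti-concentration assumption, the loss falls in any interval of length $h$ with probability at most $\sqrt{\rho h}$. In particular it has no atoms, so some set $\{\ell(\theta,\cdot)\ge v\}$ has probability exactly $q$.

Take $h=q^2/\rho$. Every cell meeting this set lies in $\{\ell(\theta,\cdot)\ge v-h\}$, which has probability at most $2q$. Thus Assumption 2 holds with $\kappa=0$, and Theorem 1 applies. ∎

## C Lower Bounds

### C.1 Proof of Lemma 4

Let $Z$ be the sum of the $k$ signs. The loss (3) is nonnegative and vanishes outside a set of probability $ka\le q$. Hence

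$$F(\theta)=\frac aq\Big(\frac k2+\theta Z\Big),\qquad F(\theta)-F^*=\frac aq\Big(\frac{|Z|}2+\theta Z\Big).\tag{9}$$

An evaluation at $\tau$ reveals no more than $s(\tau)$. Let $N$ be the number of evaluations and $K$ the number of marked cells found.

While fewer than $J/2$ cells of a group have been inspected, an evaluation in that group discovers its mark with conditional probability at most $2/J$. At most $2N/J$ groups ever have $J/2$ or more cells inspected. Consequently

$$\mathbb EK\le4\,\mathbb EN/J\le k/12 .$$

Let $Z'$ be the sum of the discovered signs. Each newly discovered sign is fair given the past, so $\mathbb EZ'^2=\mathbb EK$. The undiscovered signs are fair given the whole transcript. The output $\hat\theta$ therefore satisfies

$$\mathbb E[\hat\theta Z]=\mathbb E[\hat\theta Z']\ge-\tfrac12\sqrt{k/12}.$$

Since $\mathbb EZ^2=k$ and $\mathbb EZ^4\le3k^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{k/3}$. By (9), the expected excess is at least $a\sqrt k/(4\sqrt3\,q)>\varepsilon$. ∎

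### C.2 Proof of Theorem 2

Unions of at most $\lfloor d/2\rfloor$ intervals have VC dimension at most $d$. For $m\in[7\varepsilon,1]$, use interval cells with

$$k=\big\lfloor(m/(7\varepsilon))^2\big\rfloor,\qquad a=7q\varepsilon/\sqrt k .$$

Then $ka\le mq$ and $\sqrt k\ge m/(10\varepsilon)$. Any set of probability $q$ containing the marked cells is a $q$-tail of every model.

**① Training cost.** Take $m=1$ and $J=1$, and place the cells inside $[0,q]\in\mathcal A$. Assumption 2 holds. Lemma 4 requires cost greater than $k/48\ge c/\varepsilon^2$.

**② Search cost.** Take

$$m=\min\Big\{1,\max\big\{\kappa,\,7\varepsilon\sqrt{\lfloor d/2\rfloor}\big\}\Big\},\qquad J=\lfloor1/(ka)\rfloor .$$

If $m\le\kappa$, complete the marked cells to a tail using points of $[0,q]$. This tail is $\kappa$-covered by $[0,q]$.

Otherwise $k\le\lfloor d/2\rfloor$. The marked intervals can then be enlarged to a member of $\mathcal A$ of length exactly $q$.

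In both cases Assumption 2 holds, and Lemma 4 requires cost greater than

$$\frac{kJ}{48}\ge\frac1{96a}\ge\frac{c\,m}{q\varepsilon^2}.$$

Since $m\ge\frac12\min\{1,\kappa+\varepsilon\sqrt d\}$, the larger of the two bounds gives the claim.

**③ Estimation.** By (9), an estimate of $F(\frac12)$ gives an estimate $\hat Y$ of $Y=aZ/(2q)$ with the same error. Output $\hat\theta=-\frac12$ if $\hat Y\ge0$, and $\hat\theta=\frac12$ otherwise. Its excess CVaR is at most $2|\hat Y-Y|$, so the same lower bounds apply. ∎

### C.3 Proof of Corollary 1

The first case follows from Theorem 1 with $\kappa=0$.

For the second, put $k=\lfloor(14\varepsilon)^{-2}\rfloor$ and $J=\lceil1/q\rceil$. Let $P$ be uniform on $kJ$ points shattered by $\mathcal C$, and use these points as cells. Then $a=1/(kJ)$, so $ka\le q$ and $a\sqrt k\ge7q\varepsilon$.

The marked points together with any $k$ others have probability $2/J\in[q,2q]$. They support a $q$-tail and are cut out by a member of $\mathcal C$. Lemma 4 gives cost greater than $kJ/48\ge c/(q\varepsilon^2)$. ∎

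## D Convergence for Weakly Convex Losses

We prove Theorem 3. Replace $\ell$ by $\ell/2$. The loss now lies in $[0,\frac12]$ and is $\frac12$-Lipschitz, and the same point $\operatorname{prox}(\theta)$ now minimizes $F+\|\cdot-\theta\|^2$.

**① A potential that only uses predictable tasks.** Define

$$\Psi(\theta,\zeta)=\max\{R_w(\theta,\zeta):P[w]\le2q\}.$$

Let $w$ be a $\kappa$-covered $2q$-tail of $\theta$. It has a threshold $v\in[0,\frac12]$: almost everywhere, $w=1$ where the loss exceeds $v$ and $w=0$ where the loss is below $v$.

The maximum defining $\Psi$ is attained by $w\,\mathbf 1\{\ell(\theta,\cdot)>\zeta\}$. If $\zeta\ge v$, this is the unconstrained maximizer. If $\zeta<v$, it spends the full allowance $2q$ on the largest losses. This weight is $\kappa$-covered, so

$$0\le F(\theta)\le\Psi(\theta,\zeta)\le G(\theta,\zeta),\qquad\Psi(\theta,\zeta)=R(\theta,\zeta')+\zeta'-\zeta,\tag{10}$$

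where $\zeta'=\max\{\zeta,v\}$. In particular, replacing $\zeta$ by $\zeta_+$ does not increase $\Psi$. Also $\Psi(\theta,0)\le1$.

**② The outer loop.** Use (2) with $\delta=\varepsilon/96$. Put $\eta=1/T$ and $K=\lceil T/V\rceil\le10/\delta^2$. Start from $x^1=(\theta^1,0)$ with any $\theta^1\in\Theta$.

At stage $j=1,\dots,K$, run Algorithm 1 from $x^j=(\theta^j,\zeta^j)$ on

$$\ell^j(\theta,\tau)=\ell(\theta,\tau)+\tfrac12\|\theta-\theta^j\|^2,\qquad\Theta^j=\{\theta\in\Theta:\|\theta-\theta^j\|\le\tfrac12\}.$$

This problem satisfies Assumption 1 and has the same tails as $\ell$. A superscript $j$ on $F$, $R$, $G$ or $\Psi$ refers to this problem.

Given its output $(\bar\theta,\bar\zeta)$, put $g=\frac12\|\bar\theta-\theta^j\|^2$ and $x^{j+1}=(\bar\theta,(\bar\zeta-g)_+)$. Then

$$G^j(\bar\theta,\bar\zeta)\ge\Psi^j(\bar\theta,\bar\zeta)=\Psi(\bar\theta,\bar\zeta-g)+g\ge\Psi(x^{j+1}).\tag{11}$$

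The final output $\hat\theta$ is chosen uniformly from $\theta^1,\dots,\theta^K$.

**③ Descent and cost.** Let $y^j$ minimize $R^j(y)+\frac12\|y-x^j\|^2$ over $\Theta^j\times\mathbb R$, and put $s_j=\|y^j-x^j\|$.

Take $\zeta'$ from (10) at $x^j$. Write $x'=(\theta^j,\zeta')$ and $\gamma=\zeta'-\zeta^j\in[0,\frac12]$. Strong convexity gives

$$
\begin{aligned}
R^j(y^j)+\tfrac12s_j^2&\le R(x')+\tfrac12\gamma^2-\tfrac12\|y^j-x'\|^2\\
&\le\Psi(x^j)-\tfrac12\gamma^2-\tfrac12\|y^j-x'\|^2\le\Psi(x^j)-\tfrac14s_j^2 .
\end{aligned}
$$

Apply Proposition 1 with $y=y^j$, conditionally on the earlier stages. Use (11) and sum over $j$. With $U_j$ the expected number of selections at stage $j$,

$$\frac14\sum_j\mathbb Es_j^2+\frac V{T^2}\sum_jU_j\le1+253K\frac VT\le254K\frac VT .$$

Hence $K^{-1}\sum_j\mathbb Es_j^2\le1016\,\delta^2$, and the total cost is at most $255KT\le C\,B(\varepsilon)/\varepsilon^2$.

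**④ Stationarity of the true CVaR.** It remains to show that $z=\operatorname{prox}(\theta^j)$ satisfies $\|z-\theta^j\|\le3s_j$. Write $y^j=(\tilde\theta,\tilde\zeta)$.

The set of weights is convex and weakly compact in $L^2(P)$. The function $R^j_w(y)+\frac12\|y-x^j\|^2$ is affine and weakly continuous in $w$, and convex and continuous in $y$. By the minimax theorem [21], it has a saddle point $(y^j,w)$. This has three consequences:

- Optimality in $\zeta$ gives $|P[w]/q-1|=|\tilde\zeta-\zeta^j|\le s_j$.
- Optimality in $\theta$ says that $\tilde\theta$ minimizes $P[w\,\ell^j(\theta,\cdot)]/q+\frac12\|\theta-\theta^j\|^2$ on $\Theta^j$.
- Optimality in $w$ says that, almost everywhere, $w=1$ where $\ell^j(\tilde\theta,\cdot)>\tilde\zeta$ and $w=0$ where $\ell^j(\tilde\theta,\cdot)<\tilde\zeta$.

By the third property, $w$ can be changed into a $q$-tail $w'$ of $\tilde\theta$ by only adding or only removing mass. By the first, $P[|w-w'|]\le qs_j$.

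Since $F$ is $\frac12$-Lipschitz, $z\in\Theta^j$. It minimizes the $1$-strongly convex function $h=F^j+\frac12\|\cdot-\theta^j\|^2$ there. The weight $w'$ attains $F^j(\tilde\theta)$ and is feasible for $F^j(z)$. Together with the second property, this gives

$$\tfrac12\|\tilde\theta-z\|^2\le h(\tilde\theta)-h(z)\le\frac1qP\big[(w'-w)\big(\ell^j(\tilde\theta,\cdot)-\ell^j(z,\cdot)\big)\big]\le s_j\|\tilde\theta-z\| .$$

Thus $\|\tilde\theta-z\|\le2s_j$ and $\|z-\theta^j\|\le3s_j$. Consequently

$$\mathbb E\|\hat\theta-\operatorname{prox}(\hat\theta)\|^2\le9\cdot1016\,\delta^2\le\varepsilon^2.\qquad∎$$
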